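# Optimal pointwise confidence intervals in non-linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the value of the true regression function at a fixed test input, when this function belongs to a non-convex class. Under fixed design and sub-Gaussian noise, we show that the optimal length is governed by one quantity: how large a random member of the class can be at the test input while its predictions on the training inputs form a sub-Gaussian vector. For every symmetric class, this quantity is a lower bound on the radius of any valid interval. Evaluated on averages of two members, it is an upper bound. For $\ell^2$-bounded ReLU networks of depth $K$, this determines the optimal length within a factor $2^{K/2-1}$, for every design and test input, up to a factor 4 in the error probability. For i.i.d. Gaussian noise and orthogonal design, the same quantity determines the optimal length within a factor $O(\sqrt{\ln n})$ over every solid parameter set.

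## 1 Introduction

Suppose that an unknown function $f^\star$ is observed with noise at fixed inputs $x_1,\dots,x_n$. A basic task of uncertainty quantification is to give a short interval that contains $f^\star(x)$ with high probability. The test input $x$ is arbitrary and may lie far from the data.

For linear models the answer is classical: the radius should be of order $\sigma\|x\|_{\Sigma^{-1}}\sqrt{\ln(1/\delta)/n}$, where $\Sigma=\frac1n\sum_i x_ix_i^\top$. This *weighted norm* involves no factor for the size of the model. Donoho (1994) showed that over any *convex* class its role is played by a modulus of continuity, which compares pairs of functions that nearly agree on the training inputs.

Deep networks, sparse models and low-rank models are not convex, and for them the picture is incomplete. Kuzborskij and Abbasi Yadkori (2025) asked what replaces the weighted norm in non-linear least squares. They bound the fluctuation of a trained predictor around its mean by an inverse-Hessian norm. The bias is left uncontrolled, so their interval need not cover $f^\star(x)$.

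Intervals that do cover $f^\star(x)$ usually pay for the metric entropy of the class, or pass to its convex hull. Both can be very wasteful. On the other side, the two-point modulus can be polynomially smaller than the optimal radius. Matching bounds are known for special non-convex classes (see Appendix A), but to our knowledge not in general.

**Our contributions.** We introduce the *sub-Gaussian modulus* $\Omega_\delta(\mathcal F)$ of a class $\mathcal F$. Let $r_\delta(\mathcal F)$ be the smallest radius of an interval that has coverage $1-\delta$ for all $f^\star\in\mathcal F$ and all sub-Gaussian noise vectors. For every symmetric class and $\delta<1/4$, Theorem 1 gives
$$
\Omega_{4\delta}(\mathcal F)\;\le\; r_\delta(\mathcal F)\;\le\;\Omega_\delta\Big(\frac{\mathcal F+\mathcal F}{2}\Big).
$$
No convexity, smoothness, compactness or design condition is needed. The upper bound comes from the method of mixtures.

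For deep ReLU networks this yields a nearly optimal interval, whose guaranteed length does not depend on the labels. We also show that features learned from the labels cannot improve this guarantee by more than a depth-dependent factor (Corollary 1).

The lower bound above uses noise with dependent coordinates. Theorem 2 shows that, up to a factor $O(\sqrt{\ln n})$, the modulus remains the right answer under i.i.d. Gaussian noise for all solid sets in the sequence model. This includes every form of structured sparsity.

## 2 Preliminaries

**Definitions.** We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive universal constants. A class of functions $\mathcal H$ is *symmetric* if $0\in\mathcal H=-\mathcal H$. It is *star-shaped* if $\kappa\mathcal H\subseteq\mathcal H$ for all $\kappa\in[0,1]$. Random functions are always assumed to take finitely many values.

**Definition 1 (Sub-Gaussian vector).** A random vector $\xi\in\mathbb R^n$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\langle\lambda,\xi\rangle}\le e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda\in\mathbb R^n$.

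This covers independent Gaussian or centered bounded noise, sub-Gaussian martingale differences, and correlated Gaussian noise.

### 2.1 Setting

Fix $x_1,\dots,x_n$ and $x$, and write $\mu_f=(f(x_1),\dots,f(x_n))$. We observe
$$
Y=\mu_{f^\star}+\xi,\qquad f^\star\in\mathcal F,
$$
where $\mathcal F$ and $\sigma$ are known and $\xi$ is $\sigma$-sub-Gaussian. A possibly randomized interval $I(Y)$ is *$\delta$-honest* if
$$
\mathbb P\{f(x)\in I(\mu_f+\xi)\}\ge1-\delta
$$
for all $f\in\mathcal F$ and all such $\xi$.

Let $r_\delta(\mathcal F)$ be the infimum of all $r$ for which some $\delta$-honest interval always has length at most $2r$. This is also the minimax error, at confidence $1-\delta$, of estimating $f^\star(x)$. Define $r^{\mathcal N}_\delta(\mathcal F)\le r_\delta(\mathcal F)$ in the same way, with coverage required only for $\xi\sim\mathcal N(0,\sigma^2I)$.

For a unit vector $u\in\mathbb R^n$ and $t\in(0,\infty)$, let
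$$
\psi_{t,u}(y)=\frac{\cosh(t\langle u,y\rangle/\sigma)-1}{e^{t^2/2}-1},\qquad
\psi_{0,u}(y)=\frac{\langle u,y\rangle^2}{\sigma^2},\qquad \psi_{\infty,u}(y)=0 .
$$
For each $y$, this is a continuous function of $(t,u)$ on the compact space $[0,\infty]\times\mathbb S^{n-1}$. Given a probability measure $\rho$ on that space, put $M_\rho=\int\psi_{t,u}\,d\rho$. The *mixture interval* $I_\rho(Y)$ is the smallest closed interval containing
$$
\{\,g(x)\;:\;g\in\mathcal F,\;M_\rho(Y-\mu_g)<1/\delta\,\}. \tag{1}
$$

## 3 Main results

**Definition 2 (Sub-Gaussian modulus).** For a symmetric class $\mathcal H$ and $\delta\in(0,1)$, let $\Omega_\delta(\mathcal H)$ be the supremum of all $w\ge0$ for which there is a random $h\in\mathcal H$ such that
$$
\mu_h\text{ is }\sigma\text{-sub-Gaussian}\qquad\text{and}\qquad \mathbb P\{|h(x)|\ge w\}>\delta .
$$

Such an $h$ can pass for noise on the training inputs while being large at $x$. Our first result, proved in Section 4, says that this is essentially the only obstacle to short intervals.

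**Theorem 1.** *Let $\delta\in(0,1)$.*

*(i) Let $\mathcal F$ be any non-empty class and $\mathcal G=(\mathcal F-\mathcal F)/2$. Every mixture interval is $\delta$-honest. For a suitable $\rho$, its length is always at most $2\,\Omega_\delta(\mathcal G)$.*

*(ii) Every symmetric class $\mathcal H$ satisfies $\Omega_\delta(\mathcal H)\le r_{\delta/4}(\mathcal H)$.*

*In particular, $r_\delta(\mathcal F)\le\Omega_\delta(\mathcal G)\le r_{\delta/4}(\mathcal G)$.*

For networks of a given width, with any activation and a linear output, passing from $\mathcal F$ to $\mathcal G$ at most doubles the width. For sparse or low-rank models it doubles the sparsity or the rank.

The second result concerns exactly Gaussian noise and requires no enlargement of the class. Call $\Theta\subseteq\mathbb R^n$ *solid* if it is non-empty and if $\theta\in\Theta$ and $|\theta'_i|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$. Examples are weighted $\ell^q$ balls for every $q>0$, and the vectors supported within some member of an arbitrary family of index sets.

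**Theorem 2.** *Let $x_1,\dots,x_n$ be the standard basis of $\mathbb R^n$, and let $\mathcal F=\{\langle\theta,\cdot\rangle:\theta\in\Theta\}$ with $\Theta$ solid. For every $x\in\mathbb R^n$ and $\delta\le1/8$,*
$$
\frac{c\,\Omega_\delta(\mathcal F)}{\sqrt{\ln(en)}}\;\le\; r^{\mathcal N}_\delta(\mathcal F)\;\le\; r_\delta(\mathcal F)\;\le\; C\,\Omega_\delta(\mathcal F),
\qquad r_\delta(\mathcal F)\ge\tfrac12\Omega_\delta(\mathcal F).
$$

The proof is in Section 5. Regression on any features that are orthonormal on the design reduces to this case by projection. We now discuss consequences, deferring their proofs to Appendix B.

**Sanity check: linear and convex models.** For a convex symmetric class, $\Omega_\delta(\mathcal H)$ lies between the values of the two-point modulus
$$
\sup\{h(x):h\in\mathcal H,\ \|\mu_h\|\le\sigma z\} \tag{2}
$$
at $z=\sqrt{2\ln(1/\delta)}$ and at $z=\sqrt{2\ln(2/\delta)}$. For linear functions with invertible $\Sigma$, (2) equals $z\sigma\|x\|_{\Sigma^{-1}}/\sqrt n$. So Theorem 1 recovers the weighted norm, with the exact leading constant as $\delta\to0$.

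For a class with $N$ members, $\Omega_\delta$ is at most (2) with $z=\sqrt{2\ln(2N/\delta)}$. This is the usual entropy bound.

**Relationship to the modulus of continuity.** Without convexity, (2) has to be applied to *ensembles* whose members disagree by no more than the noise. Let
$$
\omega_\delta(\mathcal H)=\sup\Big\{\mathbb E h(x):\ h\in\mathcal H\text{ random},\ \ \mu_h-\mathbb E\mu_h\text{ is }\sigma\text{-sub-Gaussian},\ \ \|\mathbb E\mu_h\|\le\sigma\sqrt{2\ln(1/\delta)}\Big\}.
$$

**Proposition 1.** *If $\mathcal H$ is symmetric and star-shaped and $\delta\le1/2$, then $\frac13\Omega_\delta(\mathcal H)\le\omega_\delta(\mathcal H)\le3\,\Omega_\delta(\mathcal H)$.*

Deterministic $h$ give the two-point modulus. Dropping the sub-Gaussian constraint gives the modulus of the convex hull.

Both can be polynomially far from the answer. For example, a diagonal linear network of depth $K\ge3$ with bounded $\ell^2$ weight norm parameterizes an $\ell^{2/K}$ ball. Let its radius be $\gamma\sigma$ with $1\le\gamma\le\sqrt n$. In the setting of Theorem 2, take $x=(1,\dots,1)$ and fix $\delta$. The two-point modulus has order $\sigma\gamma^{1/(K-1)}$ and the convex hull gives $\sigma\gamma$. The optimal radius is $\sigma\gamma^{2/K}$ up to logarithms (Collier et al., 2017).

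**Deep networks and learned features.** Let $K\ge2$, let $a$ be the ReLU, and let $\mathcal F_B$ be the class of networks
$$
z\mapsto w_K^\top a(W_{K-1}\,a(\cdots a(W_1z)))
$$
of arbitrary widths whose squared weights sum to at most $B$. Let $R=\Omega_\delta((\mathcal F_B-\mathcal F_B)/2)$ be the radius guaranteed by Theorem 1.

**Corollary 1.** *The following hold for every design and test input.*

*(i) $r_\delta(\mathcal F_B)\le R\le2^{K/2-1}\,r_{\delta/4}(\mathcal F_B)$.*

*(ii) Let $\delta\le1/32$, and let $I$ be $\delta$-honest over $\mathcal F_B$, possibly with data-dependent length. For every $f^\star\in\mathcal F_{B/2}$ there is a $\sigma$-sub-Gaussian noise under which $I$ has length at least $2^{-K}R$ with probability at least $1/2$.*

*(iii) Let $K\ge3$ and $\delta\le1/8$, and let all inputs have the form $(z,1)$ with $z$ in the unit ball of $\mathbb R^d$. Put $\Lambda=(B/K)^{K/2}$ and*
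$$
w_0=\max\Big\{w\le\sqrt2\Lambda:\ \sum_{i}(w-\Lambda\|x_i-x\|)_+^2\le2\sigma^2\ln(2/\delta)\Big\}.
$$
*Then $w_0/(16\sqrt d)\le r^{\mathcal N}_\delta(\mathcal F_B)\le R\le w_0$.*

Part (ii) applies even when $f^\star$ is zero or a single neuron. An interval built from the Hessian or tangent features of a trained network can therefore be much shorter than $2^{-K}R$ at such an $f^\star$, for all noise laws, only if it fails to be honest.

**Sparse regression with a given design.** Let $\mathcal F$ consist of the $s$-sparse linear functions on $\mathbb R^d$, with $2\le s\le d/2$. Suppose the design matrix satisfies $b_-\|\beta\|\le\|X\beta\|\le b_+\|\beta\|$ for all $2s$-sparse $\beta$, with $b_->0$. Let $\|v\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $v$ in absolute value, and put
$$
J=\sigma\inf_{u\in\mathbb R^n}\Big\{\|u\|\sqrt{\ln(1/\delta)}+\frac{\sqrt s}{b_+}\|x-X^\top u\|_{(s)}\Big\}.
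$$

**Corollary 2.** *For $e^{-s}\le\delta<1/4$, we have $cJ\le r_\delta(\mathcal F)\le C\,(b_+/b_-)\sqrt{\ln(ed/s)}\;J$.*

The convex program defining $J$ is a version of the trade-off behind the debiased Lasso. The corollary shows that it is nearly optimal for each individual design and test input.

**Uniform bounds over $x$.** Replace $|h(x)|$ in Definition 2 by its supremum over any set of test inputs. The proof of Theorem 1(i) then gives a simultaneous band of radius $\Omega_\delta(\mathcal G)$.

Conversely, consider a non-randomized $\delta$-honest band of radius $r$ over a symmetric class $\mathcal H$. At $Y=\mu_h$ it must contain $h$, because zero noise is allowed. If $\mu_h$ is sub-Gaussian, it must also contain $0$ with probability at least $1-\delta$. Hence $r\ge\Omega_\delta(\mathcal H)/2$.

**Classes without symmetry.** If the mixing measure may depend on the candidate function, mixtures are essentially the only method needed, for any class.

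**Proposition 2.** *Let $\delta<1/2$ and let $I$ be a non-randomized $\delta$-honest interval over any class $\mathcal F$. There are measures $(\rho_g)_{g\in\mathcal F}$ such that, for every $y$,*
$$
\{g(x):g\in\mathcal F,\ M_{\rho_g}(y-\mu_g)<1/(2\delta)\}\subseteq I(y).
$$
*The set on the left has coverage at least $1-2\delta$.*

### 3.1 Computation and scope

For a given $\rho$, the endpoints of $I_\rho$ are the global optima of two training problems with a convex constraint on the residuals. Coverage holds for every $\rho$, and the best $\rho$ solves the zero-sum game in Lemma 2. We do not claim that these problems can be solved efficiently in general.

The lower bounds in Theorem 1, Corollary 1(i)–(ii) and Corollary 2 use dependent noise. For exactly Gaussian noise we prove optimality only in Theorem 2 and Corollary 1(iii).

A small dependent component is enough, however. Suppose that $\mathcal H$ is star-shaped and that the noise is $\mathcal N(0,\sigma^2I)$ plus an unknown, independent, $\varepsilon\sigma$-sub-Gaussian vector, with $\varepsilon\le1$. Then Theorem 1(ii) holds with $\varepsilon\,\Omega_\delta(\mathcal H)$ on the left. This follows by scaling $h$ by $\varepsilon$, since adding Gaussian noise is a form of randomization.

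## 4 Proof of Theorem 1

Each $\psi_{t,u}$ is non-negative, even and convex, and
$$
\psi_{t,u}(\kappa y)\le\kappa^2\psi_{t,u}(y)\qquad(0\le\kappa\le1). \tag{3}
$$
A $\sigma$-sub-Gaussian $\xi$ satisfies $\mathbb E\psi_{t,u}(\xi)\le1$ for all $(t,u)$, with Fatou's lemma used at $t=0$. For a symmetrically distributed $\xi$ the converse also holds. For a finitely valued random vector $y$, define
$$
V(y)=\max_{t,u}\mathbb E\,\psi_{t,u}(y).
$$

### 4.1 Functions that pass for noise

**Lemma 1.** *Let $p\in(0,1]$.*

*(a) If $V(y)\le1/p$, then the vector that equals $y$ with probability $p/2$, equals $-y$ with probability $p/2$, and is zero otherwise, is $\sigma$-sub-Gaussian.*

*(b) For symmetric $\mathcal H$, $\Omega_\delta(\mathcal H)$ is the supremum of all $w$ for which some random $h\in\mathcal H$ has $h(x)\ge w$ almost surely and $V(\mu_h)<1/\delta$.*

*(c) If $V(y)\le1/p$, then $\mathbb Ee^{\langle\lambda,y\rangle}\le\frac2p e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda$, and $\|\mathbb Ey\|\le\sigma\sqrt{2\ln(2/p)}$.*

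*(d) If $y-\mathbb Ey$ is $\tau$-sub-Gaussian, $\|\mathbb Ey\|\le\varepsilon\sqrt{2\ln(1/p)}$ and $\tau^2+\varepsilon^2\le\sigma^2$, then $V(y)\le1/p$.*

*Proof.* (a) The vector is symmetric, and each $\psi_{t,u}$ has expectation at most $pV(y)\le1$ under its law.

(b) Given $h$ as in Definition 2, condition on $|h(x)|\ge w$ and flip the sign so that $h(x)\ge w$. The event has probability greater than $\delta$, so the resulting law has $V<1/\delta$. Conversely, if $V(\mu_h)<1/\delta$, choose $p\in(\delta,1]$ with $V(\mu_h)\le1/p$ and apply the construction in (a) to $h$.

(c) We have $\mathbb Ee^{\langle\lambda,y\rangle}\le2\mathbb E\cosh\langle\lambda,y\rangle\le2+\frac2p(e^{\sigma^2\|\lambda\|^2/2}-1)$. For the mean, apply Jensen's inequality with $\lambda=\mathbb Ey/\sigma^2$.

(d) Put $\ell=\ln(1/p)$. For $k\ge1$,
$$
e^{-\ell}(2\ell)^k\le(2k/e)^k\le\frac{(2k)!}{2^kk!},
$$
because $\ln\frac{(2k)!}{k!}\ge\int_k^{2k}\ln v\,dv=k\ln(4k/e)$. Comparing power series gives $p(\cosh(t\sqrt{2\ell})-1)\le e^{t^2/2}-1$ for all $t$.

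Now let $\alpha=\varepsilon^2\|\lambda\|^2/2$ and $\beta=\tau^2\|\lambda\|^2/2$. Since $\mathbb E\cosh\langle\lambda,y\rangle\le e^\beta\cosh\langle\lambda,\mathbb Ey\rangle$,
$$
p\,(\mathbb E\cosh\langle\lambda,y\rangle-1)\le e^\beta(e^\alpha-1)+(e^\beta-1)\le e^{\sigma^2\|\lambda\|^2/2}-1 .
$$
The cases $t\in\{0,\infty\}$ follow by continuity. ∎

Part (b) and (3) give two scaling rules:
$$
\Omega_\delta(\kappa\mathcal H)\ge\kappa\,\Omega_\delta(\mathcal H)\quad(0<\kappa\le1),\qquad
\Omega_{4\delta}(\mathcal H/2)\ge\tfrac12\Omega_\delta(\mathcal H)\quad(\delta<1/4). \tag{4}
$$

The next lemma shows that if no distribution on a set can pass for noise, then one mixture rejects the whole set.

**Lemma 2.** *Let $S\subseteq\mathbb R^n$. If $V(y)\ge v$ for every finitely valued random $y\in S$, then some $\rho$ satisfies $M_\rho\ge v$ on $S$.*

*Proof.* The set of all $\rho$ is weakly compact, and $\rho\mapsto M_\rho(y)$ is continuous and affine. For a finite $S'\subseteq S$, the vectors $(M_\rho(y))_{y\in S'}$ therefore form a compact convex set.

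If this set missed $[v,\infty)^{S'}$, strict separation would give a probability vector $\nu$ on $S'$ with $\max_\rho\sum_y\nu(y)M_\rho(y)<v$. This contradicts the hypothesis. Hence the closed sets $\{\rho:M_\rho(y)\ge v\}$, $y\in S$, have the finite intersection property. By compactness they have a common element. ∎

For lower bounds we use two independent copies of a random function, each acting as the noise for the other.

**Lemma 3.** *Let $I$ be $\alpha$-honest over $\mathcal F$. Let $h,h'$ be i.i.d. random functions with $V(\mu_h)\le1/p$, where $p\in(0,1]$, and suppose that $f\pm h\in\mathcal F$ almost surely. Then, with probability at least $1-4\alpha/p$, the interval $I(\mu_f+\mu_h-\mu_{h'})$ contains both $f(x)+h(x)$ and $f(x)-h'(x)$.*

*Proof.* Condition on $h$ and take $f+h$ as the truth. Let the noise be built from $\mu_{h'}$ as in Lemma 1(a). With probability $p/2$ this noise is $-\mu_{h'}$, so honesty gives
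$$
\tfrac p2\,\mathbb P\{f(x)+h(x)\notin I(\mu_f+\mu_h-\mu_{h'})\}\le\alpha .
$$
Next condition on $h'$, take $f-h'$ as the truth, and build the noise from $\mu_h$. This gives the same bound for $f(x)-h'(x)$. A union bound finishes the proof. ∎

### 4.2 Completing the proof

(i) We have $\mathbb EM_\rho(\xi)\le1$. By Markov's inequality, $f^\star$ satisfies the constraint in (1) with probability at least $1-\delta$. The function $M_\rho$ is finite and convex, hence continuous. The endpoints of $I_\rho$ are therefore semicontinuous in $Y$, and so measurable.

Let $r=\Omega_\delta(\mathcal G)$, which we may assume finite, and let $S=\{\mu_h:h\in\mathcal G,\ h(x)>r\}$. By Lemma 1(b), every finitely valued $y\in S$ has $V(y)\ge1/\delta$. Lemma 2 gives $\rho$ with $M_\rho\ge1/\delta$ on $S$.

Suppose that $g$ and $g'$ both satisfy the constraint in (1), and put $h=(g-g')/2\in\mathcal G$. Since $M_\rho$ is even and convex,
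$$
M_\rho(\mu_h)\le\tfrac12M_\rho(Y-\mu_{g'})+\tfrac12M_\rho(Y-\mu_g)<1/\delta .
$$
Thus $\mu_h\notin S$, which gives $g(x)-g'(x)\le2r$.

(ii) Let $w<\Omega_\delta(\mathcal H)$. By Lemma 1(b), there is a random $h\in\mathcal H$ with $h(x)\ge w$ and $V(\mu_h)\le1/p$ for some $p\in(\delta,1]$. Apply Lemma 3 with $f=0$ and $\alpha=\delta/4$. With positive probability the interval contains both $h(x)\ge w$ and $-h'(x)\le-w$. Its length is then at least $2w$. ∎

## 5 Proof of Theorem 2

Flipping the signs of coordinates, we may assume $x\ge0$. We identify a function with its parameter $\theta$. Define $\Omega^+$ as in Lemma 1(b), but using only *non-negative* random $\theta\in\Theta$. Then $\Omega^+\le\Omega_\delta(\mathcal F)$. We bound $r^{\mathcal N}_\delta$ from below, and $r_\delta$ from above, in terms of $\Omega^+$.

### 5.1 Non-negative sub-Gaussian signals hide in Gaussian noise

We start with the standard second-moment bound, which holds for any class and design. Put $L=\ln(2/\delta)$.

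**Lemma 4.** *Let $0\in\mathcal F$ and $\delta\le1/8$. Let $h,h'\in\mathcal F$ be i.i.d. with $h(x)\ge w$ and $\mathbb E\exp(\langle\mu_h,\mu_{h'}\rangle/\sigma^2)\le e^{0.6L}$. Then $r^{\mathcal N}_\delta(\mathcal F)\ge w/2$.*

*Proof.* Suppose a valid interval always has length less than $w$. The event $\{0\notin I\}$ has probability at most $\delta$ under the truth $0$, and at least $1-\delta$ under the mixture over $h$. The expectation in the statement is the second moment of the likelihood ratio of this mixture. Cauchy–Schwarz gives $(1-\delta)^2\le\delta e^{0.6L}=2^{0.6}\delta^{0.4}$, which is false for $\delta\le1/8$. ∎

The key step is that, for non-negative vectors, control of all linear statistics implies control of this second moment.

**Lemma 5.** *Let $y,y'\in[0,\infty)^n$ be i.i.d. with a finitely supported law $\nu$. Suppose that $\mathbb Ee^{\langle\lambda,y\rangle}\le e^{L+\|\lambda\|^2/2}$ for all $\lambda$. Then*
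$$
\ln\mathbb E e^{t\langle y,y'\rangle}\le t(4L+2)\qquad\text{for}\quad 0<t\le\frac1{2\ln(e(n+1))}.
$$

*Proof.* For any law $q\ll\nu$, the Donsker–Varadhan inequality with $\lambda=\mathbb E_qy$ gives
$$
\|\mathbb E_qy\|^2\le2L+2\,\mathrm{KL}(q\|\nu). \tag{5}
$$
Let $\phi(t)=\ln\mathbb Ee^{t\langle y,y'\rangle}\ge0$. Introduce $N\in\{0,1,2,\dots\}^n$ and the joint law
$$
P(y,y',N)=e^{-\phi(t)}\,\nu(y)\nu(y')\prod_{i=1}^n\frac{(t\,y_iy_i')^{N_i}}{N_i!}.
$$
Under $P$, the pair $(y,y')$ has density $e^{t\langle y,y'\rangle-\phi(t)}$ with respect to $\nu\otimes\nu$. Given the pair, the $N_i$ are independent Poisson variables with means $ty_iy_i'$. Given $N$, the vectors $y,y'$ are i.i.d. with law $\nu_N(y)\propto\nu(y)\prod_iy_i^{N_i}$.

Put $m=\phi'(t)=\mathbb E_P\langle y,y'\rangle$. Conditional independence, (5) and the chain rule give
$$
\begin{aligned}
m=\mathbb E_P\|\mathbb E_{\nu_N}y\|^2
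&\le2L+\mathbb E_P\,\mathrm{KL}(\nu_N\otimes\nu_N\,\|\,\nu\otimes\nu)\\
&=2L+\mathrm{KL}(P_{y,y'}\|\nu\otimes\nu)+\mathrm I(N;y,y').
\end{aligned}
$$
The divergence in the last line equals $tm-\phi(t)\le tm$. The mutual information is at most the entropy of $N$.

Bound this entropy by the cross-entropy against independent geometric variables with ratio $1/(n+1)$. Since $\mathbb E_P\sum_iN_i=tm$, the bound is
$$
n\ln(1+1/n)+tm\ln(n+1)\le1+tm\ln(n+1).
$$
Therefore $m\le2L+1+tm\ln(e(n+1))\le2L+1+m/2$, so $m\le4L+2$. Finally, $\phi$ is convex with $\phi(0)=0$, so $\phi(t)\le tm$. ∎

Let $w<\Omega^+$, and take a random $\theta\ge0$ in $\Theta$ with $\langle x,\theta\rangle\ge w$ and $V(\theta)<1/\delta$. By Lemma 1(c), Lemma 5 applies to $\theta/\sigma$. Take $t=1/(5\ln(e(n+1)))\le1/8$. Since $L\ge\ln16$, we have $t(4L+2)\le0.6L$. Applying Lemma 4 to $\sqrt t\,\theta\in\Theta$ yields
$$
r^{\mathcal N}_\delta(\mathcal F)\ge\frac{\Omega^+}{2\sqrt{5\ln(e(n+1))}}. \tag{6}
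$$

### 5.2 From non-negative signals to all signals

Let $Z\sim\mathcal N(0,I)$ and write $W(A)=\mathbb E\sup_{a\in A}\langle a,Z\rangle$. We use two classical facts (Vershynin, 2018, Sections 7.2, 8.5 and 8.6).

- *Sudakov–Fernique inequality.* If $T$ is $\ell$-Lipschitz between Euclidean spaces, then $W(T(A))\le\ell\,W(A)$.
- *Talagrand's comparison inequality.* If $A$ is bounded, $0\in A$, and $\xi$ is $\sigma$-sub-Gaussian, then with probability at least $1-\delta$,
$$\sup_{a\in A}|\langle a,\xi\rangle|\le C\sigma\Big(W(A)+\sqrt{L}\,\sup_{a\in A}\|a\|\Big).$$

Assume $\Omega^+<\infty$ and fix $w>\Omega^+$. By Lemma 2 there is $\rho$ with $M_\rho(\theta)\ge1/\delta$ for every non-negative $\theta\in\Theta$ with $\langle x,\theta\rangle\ge w$.

The set $D=\{M_\rho<1/\delta\}$ is open, convex and symmetric. Let $\|\cdot\|_D$ be its Minkowski seminorm and $U$ its polar set, so that $\|y\|_D=\max_{v\in U}\langle v,y\rangle$. By Lemma 1(d) and (3), $D$ contains the open ball of radius $\sigma\sqrt{2\ln(1/\delta)}$.

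Also $\mathbb P\{\sigma Z\in D\}\ge1-\delta$, so $\|\sigma Z\|_D$ has median at most $1$. By the Gaussian Poincaré inequality, its standard deviation is at most $1$. Hence
$$
\sup_{v\in U}\|v\|\le\frac1{\sigma\sqrt{2\ln(1/\delta)}},\qquad W(U)\le\frac2\sigma. \tag{7}
$$

Every non-negative $\eta\in\Theta$ satisfies $\langle x,\eta\rangle\le w+w\|\eta\|_D$. Indeed, if $\langle x,\eta\rangle>w$, then $w\eta/\langle x,\eta\rangle$ lies in $\Theta\setminus D$, so $w\|\eta\|_D\ge\langle x,\eta\rangle$.

Now fix any $\theta\in\Theta$. The box $\{\eta:0\le\eta_i\le|\theta_i|\}$ is contained in $\Theta$. Apply the minimax theorem to $\langle x-wv,\eta\rangle$, with $\eta$ in this box and $v\in U$. It gives $v_\theta\in U$ such that
$$
\big\langle(x-wv_\theta)_+,\ |\theta|\big\rangle\le w. \tag{8}
$$
Here and below, positive parts, absolute values, minima and maxima of vectors are coordinatewise. Define
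$$
T(v,v')=\min\{x,\ w\max\{v,v'\}\},\qquad A=T(U\times U).
$$
The map $T$ is $w$-Lipschitz on $\mathbb R^{2n}$, and $T(0,0)=0$ because $x\ge0$. By (7) and the Sudakov–Fernique inequality,
$$
W(A)\le\frac{4w}\sigma,\qquad \sup_{a\in A}\|a\|\le \frac w{\sigma\sqrt{\ln(1/\delta)}}.
$$
By Talagrand's inequality there is a universal $C_1$ such that the set
$$
\widehat\Theta=\Big\{\theta\in\Theta:\ \sup_{a\in A}|\langle a,Y-\theta\rangle|<C_1w\Big\}
$$
contains the true parameter with probability at least $1-\delta$.

Take $\theta,\theta'\in\widehat\Theta$ and $a=T(v_\theta,v_{\theta'})$. The vector $x-a$ is non-negative, and it is dominated by both $(x-wv_\theta)_+$ and $(x-wv_{\theta'})_+$. By (8),
$$
|\langle x,\theta-\theta'\rangle|\le\langle x-a,|\theta|+|\theta'|\rangle+|\langle a,\theta-\theta'\rangle|\le2w+2C_1w .
$$
Letting $w\downarrow\Omega^+$ gives $r_\delta(\mathcal F)\le(1+C_1)\Omega^+$.

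A solid set is symmetric and star-shaped. So (4) and Theorem 1(ii) give
$$
\Omega^+\le\Omega_\delta(\mathcal F)\le2\,\Omega_{4\delta}(\mathcal F)\le2\,r_\delta(\mathcal F)\le2(1+C_1)\,\Omega^+ .
$$
Together with (6), this proves Theorem 2. ∎

## A Additional related work

***Convex classes.*** Donoho (1994) reduces inference on a linear functional over a convex class to a two-point problem. Low (1997) and Armstrong and Kolesár (2018) show that honest intervals cannot adapt to simple truths in symmetric convex classes. Theorem 1 and Corollary 1(ii) are non-convex counterparts of these results.

***Non-convex classes.*** The closest work is by Cai and Low (2004) and Juditsky and Nemirovski (2020). They treat finite unions of convex sets, with guarantees that deteriorate as the number of pieces grows. Collier et al. (2017) find the Gaussian rates for the sum of coordinates over sparse vectors and $\ell^q$ balls. Their rates are sharper than Theorem 2 in the logarithmic factor, while Theorem 2 covers every solid set and every linear functional.

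For sparse regression, see Javanmard and Montanari (2014) for debiasing and Cai and Guo (2017) for lower bounds under random design. Armstrong et al. (2020) prove fixed-design optimality under convex constraints.

***Non-linear least squares.*** Confidence sets based on covering numbers are standard in the bandit literature (Russo and Van Roy, 2014). Kuzborskij and Abbasi Yadkori (2025) use the geometry of the trained model to control its variance, and Kharel et al. (2026) use it to control generalization.

***Origins of the tools.*** The method of mixtures goes back to Robbins (1970), and Gaussian mixing gives the ellipsoids of Abbasi-Yadkori et al. (2011). Lemma 2 is an instance of the duality behind sharp Chebyshev inequalities (Isii, 1962). It is close to the description of e-variables for constrained hypotheses by Larsson et al. (2025).

Convex constraints on residuals appear in Davies and Kovac (2001), Candès and Tao (2007), and the polyhedral estimates of Juditsky and Nemirovski (2020). Bounding the resulting error through $\mathcal F-\mathcal F$ is the basic argument of optimal recovery (Micchelli and Rivlin, 1977). What Theorem 1 adds is the optimal choice of the constraint and a matching lower bound.

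Lemma 4 is the usual second-moment method (Ingster and Suslina, 2003; Addario-Berry et al., 2010). Minimax lower bounds that use dependent noise appear in Marteau and Sapatinas (2016).

## B Details from Section 3

### B.1 Convex and finite classes

By Lemma 1(d) and (3), a deterministic $h$ with $\|\mu_h\|<\sigma\sqrt{2\ln(1/\delta)}$ has $V(\mu_h)<1/\delta$. This gives the lower comparison with (2), and the boundary case follows by scaling.

For the upper comparison, take $h$ as in Lemma 1(b). If $\mathcal H$ is convex, then $\mathbb Eh\in\mathcal H$, and Lemma 1(c) bounds $\|\mathbb E\mu_h\|$. If $|\mathcal H|=N$, some value $h_0$ of $h$ has probability at least $1/N$. Then $V(\mu_{h_0})\le N/\delta$, and Lemma 1(c) applies with $p=\delta/N$.

### B.2 Proof of Proposition 1

**Lemma 6.** *If $w<\Omega_\delta(\mathcal H)$, there is a random $h\in\mathcal H$ such that $h(x)\ge w$, the vector $\mu_h-\mathbb E\mu_h$ is $\sqrt2\sigma$-sub-Gaussian, and $\|\mathbb E\mu_h\|\le2\sigma\sqrt{2\ln(2/\delta)}$.*

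*Proof.* Take $h$ from Lemma 1(b) and let $\phi(\lambda)=\ln\mathbb Ee^{\langle\lambda,\mu_h\rangle}$. By Lemma 1(c),
$$
\phi(\lambda)-\sigma^2\|\lambda\|^2\le\ln(2/\delta)-\sigma^2\|\lambda\|^2/2 .
$$
The left side vanishes at $0$, so it has a maximizer $\lambda_0$ with $\sigma\|\lambda_0\|\le\sqrt{2\ln(2/\delta)}$. Reweight the law of $h$ by $e^{\langle\lambda_0,\mu_h\rangle-\phi(\lambda_0)}$. By maximality, the new log moment generating function satisfies
$$
\phi(\lambda_0+\eta)-\phi(\lambda_0)\le2\sigma^2\langle\lambda_0,\eta\rangle+\sigma^2\|\eta\|^2 .
$$
So the new mean is $2\sigma^2\lambda_0$, and the centered vector is $\sqrt2\sigma$-sub-Gaussian. ∎

For $\delta\le1/2$ we have $\ln(2/\delta)\le2\ln(1/\delta)$. With $h$ from Lemma 6, the function $h/3$ is therefore feasible for $\omega_\delta$. This proves $\omega_\delta\ge\Omega_\delta/3$.

Conversely, let $h$ be feasible for $\omega_\delta$. Lemma 1(d) gives $V(\mu_h/\sqrt2)\le1/\delta$, so $g=2h/3$ has $V(\mu_g)<1/\delta$ by (3).

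Let $w>\Omega_\delta$ and $t\ge1$, and suppose that $\mathbb P\{g(x)\ge tw\}\ge t^{-2}$. Conditioned on this event, $g/t$ has value at least $w$ at $x$, and by (3) it has $V<1/\delta$. This contradicts Lemma 1(b). Hence
$$
\mathbb Eg(x)\le w+w\int_1^\infty t^{-2}dt=2w,
$$
which gives $\omega_\delta\le3\Omega_\delta$. ∎

### B.3 Proof of Corollary 1

The class $\mathcal F_B$ is symmetric. Homogeneity gives $\kappa\mathcal F_B=\mathcal F_{\kappa^{2/K}B}$ for $\kappa>0$. Placing two networks side by side gives $\mathcal F_B+\mathcal F_{B'}\subseteq\mathcal F_{B+B'}$. Thus
$$
\mathcal G=(\mathcal F_B-\mathcal F_B)/2\subseteq\tfrac12\mathcal F_{2B}=2^{K/2-1}\mathcal F_B .
$$

(i) By (4), $R\le2^{K/2-1}\Omega_\delta(\mathcal F_B)$. Now apply both parts of Theorem 1.

(ii) We may assume $R>0$. Let $\mathcal H=2^{2-K}\mathcal G$. Then $\mathcal H/4\subseteq\mathcal F_{B/2}$, and $\Omega_\delta(\mathcal H)\ge2^{2-K}R$ by (4). Take $h$ from Lemma 6 with $w=2^{1-K}R$, and let $h'$ be an independent copy.

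For $\delta\le1/32$ we have $\ln(2/\delta)\le3\ln(1/(8\delta))$. So Lemma 1(d), with $\tau^2=\sigma^2/8$ and $\varepsilon^2=3\sigma^2/4$, gives $V(\mu_h/4)\le1/(8\delta)$.

The vector $\xi=(\mu_h-\mu_{h'})/4$ is $\sigma$-sub-Gaussian, and $f^\star\pm h/4\in\mathcal F_B$. By Lemma 3, with probability at least $1/2$ the interval $I(\mu_{f^\star}+\xi)$ has length at least $(h(x)+h'(x))/4\ge2^{-K}R$.

(iii) By the AM–GM inequality, the product of the layer norms is at most $\Lambda$. So members of $\mathcal F_B$, members of $\mathcal G$, and their averages are $\Lambda$-Lipschitz and bounded by $\sqrt2\Lambda$ on the inputs.

Take $h\in\mathcal G$ as in Lemma 1(b). Then $\mathbb Eh(x_i)\ge w-\Lambda\|x_i-x\|$ for each $i$, and Lemma 1(c) gives $w\le w_0$. Hence $R\le w_0$.

For the lower bound, a uniform unit vector $u\in\mathbb R^d$ satisfies $\mathbb E|\langle u,v\rangle|\ge\sqrt{2/(\pi d)}\,\|v\|$. By the uniform law of large numbers, there are unit vectors $u_1,\dots,u_m$ such that
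$$
Q(v):=\frac{2\sqrt d}{m}\sum_j|\langle u_j,v\rangle|\ge\|v\|\qquad\text{for all }v .
$$
Write $x=(z_0,1)$ and define
$$
g(z,1)=\frac{\big(w_0-\Lambda Q(z-z_0)\big)_+}{8\sqrt d}.
$$
This is the ReLU of a linear combination of $2m+1$ first-layer neurons. Over these neurons, the sum of absolute coefficient times weight norm is at most $(\sqrt2+4\sqrt{2d})\Lambda/(8\sqrt d)\le\Lambda$.

Balance each neuron and pad with identity layers. The product of the Frobenius norms is then at most $\Lambda$. Equalizing the layers gives total squared norm at most $K\Lambda^{2/K}=B$, so $g\in\mathcal F_B$. Finally, $g(x)=w_0/(8\sqrt d)$ and $\|\mu_g\|^2\le\sigma^2\ln(2/\delta)/32$, so Lemma 4 applies with $h=g$. ∎

### B.4 Proof of Corollary 2

Let $\mathcal K$ be the convex hull of the $s$-sparse unit vectors. Its support function is $\|\cdot\|_{(s)}$. Put $\varepsilon=\sigma\sqrt{2\ln(1/\delta)}$. Convex duality gives
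$$
J(q):=\sup\{\langle x,m\rangle:m\in q\mathcal K,\ \|Xm\|\le\varepsilon\}=\inf_u\{\varepsilon\|u\|+q\|x-X^\top u\|_{(s)}\}.
$$
By Theorem 1, (4) and Proposition 1, we have $\omega_\delta(\mathcal F)/6\le r_\delta(\mathcal F)\le3\,\omega_\delta(\mathcal G)$.

*Upper bound.* Let a random $2s$-sparse $\beta$ with mean $m$ be feasible for $\omega_\delta(\mathcal G)$. Then
$$
\|X\beta\|\le\varepsilon+\sup_u\langle u,X\beta-Xm\rangle,
$$
where $u$ ranges over unit vectors spanned by $2s$ columns of $X$. Using $\frac12$-nets with at most $\binom d{2s}5^{2s}$ points in total, we get $\mathbb E\|X\beta\|\le C\sigma\sqrt{s\ln(ed/s)}$.

Since $\beta\in\sqrt2\|\beta\|\mathcal K$, the mean $m$ lies in $q\mathcal K$ with $q=C\sigma\sqrt{s\ln(ed/s)}/b_-$. So $\omega_\delta(\mathcal G)\le J(q)$, which gives the upper bound.

*Lower bound.* Let $q=\sigma\sqrt s/(4b_+)$ and $\eta=\sigma/(2b_+)$. Take $m\in q\mathcal K$ with $\|Xm\|\le\varepsilon$. Then $\|m\|_1\le q\sqrt s=s\eta/2$.

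Make each index with $|m_j|\ge\eta$ a group by itself. Pack the other non-zero coordinates greedily into groups of $\ell^1$ mass in $[\eta,2\eta)$, leaving at most one lighter group. There are at most $s/2+1\le s$ groups.

Independently in each group, choose an index $j$ with probability proportional to $|m_j|$, and put the whole mass of the group on it, with the sign of $m_j$. The resulting $\beta$ is $s$-sparse and has mean $m$.

Singleton groups are deterministic. Any other group contributes to $\langle\lambda,X\beta\rangle$ a variable bounded by $(\sigma/b_+)\max_j|\langle\lambda,X_j\rangle|$, where the maximum is over its columns $X_j$. The squares of these bounds sum to at most $\sigma^2\|\lambda\|^2$. By Hoeffding's lemma, $X\beta-Xm$ is $\sigma$-sub-Gaussian. Hence $\omega_\delta(\mathcal F)\ge J(q)\ge J/4$. ∎

### B.5 Proof of Proposition 2

Let $S_g=\{e\in\mathbb R^n:g(x)\notin I(\mu_g+e)\}$. Suppose that a finitely valued $y\in S_g$ has $V(y)<1/(2\delta)$. Then Lemma 1(a) gives a $\sigma$-sub-Gaussian noise that falls in $S_g$ with probability greater than $\delta$, which contradicts honesty.

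Lemma 2 therefore gives $\rho_g$ with $M_{\rho_g}\ge1/(2\delta)$ on $S_g$. This is the claimed inclusion. Coverage follows from Markov's inequality applied to $M_{\rho_{f^\star}}(\xi)$. ∎
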